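# On the Exact Rate of Normal Approximation for a Resubstitution Error Estimate

Claude

*Autonomous unpublished manuscript*

**Summary:** For the two-class partitioning rule with a non-random partition, the Kolmogorov distance between the standardized resubstitution estimate and the normal law is determined up to absolute constant factors. The result covers every distribution, countable partition and sample size for which the estimate is not constant, and it gives a necessary and sufficient condition for asymptotic normality. It rests on an approximation of optimal order by independent normal and folded normal variables. The asymptotic variance stated by Györfi and Horváth (1998) is also corrected.

**Key Words:** error estimation, partitioning classification rule, central limit theorem, two-sided Berry–Esseen inequality

## 1. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. pairs with values in $\mathcal R^d\times\{0,1\}$. Put
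$$\mu(A)=\mathbf P\{X\in A\},\qquad \nu(A)=\mathbf P\{X\in A,Y=1\},\qquad \tau=\mu-2\nu .$$
With $D(x)=1-2\mathbf P\{Y=1|X=x\}$, the Bayes error is $L^*=\mathbf E(1-|D(X)|)/2$.

Fix a non-random, finite or countable Borel partition $\mathcal P_n=\{A_{nj}\}$, and write $A_n(x)$ for the cell of $x$. Cells of probability zero are ignored. The partitioning rule takes a majority vote in each cell. Let $N_j$ be the number of observations in $A_{nj}$, and let $M_j$ be the smaller of the two label counts there. The resubstitution estimate is
$$\hat L_n=\frac1n\sum_jM_j. \tag{1}$$

The following quantities depend on $n$, although the notation does not show it. Let $a_j\le b_j$ be the numbers $n\nu(A_{nj})$ and $n(\mu-\nu)(A_{nj})$ in increasing order, and set
$$\lambda_j=a_j+b_j,\qquad p_j=\frac{a_j}{\lambda_j},\qquad \theta_j=\frac{(b_j-a_j)\sqrt{\lambda_j}}{2\sqrt{a_jb_j}},$$
$$w_j=a_j\min(1,b_j),\qquad W=\sum_jw_j,\qquad s_j=\sqrt{w_j/W},$$
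with $\theta_j=\infty$ if $a_j=0$. Thus $\theta_j$ is the signal-to-noise ratio of the vote in the cell, and $s_j^2$ measures the share of the cell in the fluctuation of $\hat L_n$. Note that $W\le n/2$. The Bayes error restricted to the partition is $R_n^*=\sum_ja_j/n$.

Throughout, $Z$ is standard normal, $\mathrm{sd}$ denotes standard deviation, and
$$\rho(T,T')=\sup_x|\mathbf P\{T\le x\}-\mathbf P\{T'\le x\}|.$$
The letters $c,C$ denote positive absolute constants which may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

If $n=1$ or $W=0$, then $\hat L_n=0$ a.s. Otherwise $\hat L_n$ is not constant, and we study
$$\Delta_n=\rho\left(\frac{\hat L_n-\mathbf E\hat L_n}{\mathrm{sd}(\hat L_n)},\,Z\right).$$

## 2. Asymptotic Normality

Györfi and Horváth (1998) state that $\sqrt n(\hat L_n-C_n)$ is asymptotically $N(0,L^*/2)$ for a suitable $C_n$. They assume that $X$ has a density and that $D(X)\ne0$ a.s. Their cells are shrinking rectangles with bounded side ratios and volumes large compared with $(\log n)/n$, and each ball meets $o(\sqrt n)$ of them. Horváth (1999) and Pintér (2002) continue this study and include the deleted estimate, with limit theorems again for densities and rectangles.

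The sum (1) is also a decomposable statistic of an urn scheme. General Berry–Esseen bounds for such statistics are given by Chen, Röllin and Xia (2020) and by Mirakhmedov (2026). Theorem 3.2 of the latter allows infinitely many cells, and it can be used to prove normality when all cells have small probability. Its bound contains a Lyapunov ratio that is at least $\sum_j\mu(A_{nj})^{3/2}$, so for $k$ cells it is never better than $k^{-1/2}$. At the other extreme, for a fixed discrete distribution, ties produce absolute values of normal variables in the limit of an empirical total variation distance (Sreekumar, Goldfeld and Kato (2022), Theorem 5).

Our main result gives the true order of $\Delta_n$ in all these regimes.

**Theorem 1** *For every $n\ge2$, every distribution of $(X,Y)$ and every partition with $W>0$,*
$$\Delta_n\asymp\min\left\{1,\ \frac1{\sqrt W}+\Lambda\right\},\qquad\text{where}\quad \Lambda=\sum_{j:\,w_j>0}\frac{s_j^3\,e^{-\theta_j^2/2}}{1+s_j\theta_j}. \tag{2}$$
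*Along any sequence of such partitions and distributions, $\Delta_n\to0$ if and only if*
$$W\to\infty\qquad\text{and}\qquad \sup_j\frac{s_j}{1+\theta_j}\to0. \tag{3}$$
*If (3) fails, no other non-random centering and scaling makes $\hat L_n$ converge to $N(0,1)$.*

The second theorem describes the law of $\hat L_n$ whether or not it is close to normal. Let $\xi_j,\zeta_j$ be independent Poisson variables with means $a_j,b_j$. Put $\tilde M_j=\min(\xi_j,\zeta_j)$, $\tilde N_j=\xi_j+\zeta_j$, and
$$m_j=\mathbf E\tilde M_j,\qquad \beta_j=\frac{\mathrm{Cov}(\tilde M_j,\tilde N_j)}{\lambda_j},\qquad v_j=\mathrm{Var}(\tilde M_j-\beta_j\tilde N_j),$$
$$C_n=\frac1n\sum_jm_j,\qquad \gamma^2=\sum_j\lambda_j\beta_j^2-\frac1n\Big(\sum_j\lambda_j\beta_j\Big)^2,\qquad \sigma^2=\gamma^2+\sum_jv_j .$$
This $C_n$ is the centering of Györfi and Horváth.

Let $U_\theta=\min(Z,2\theta-Z)=\theta-|Z-\theta|$, with $U_\infty=Z$, and let $U_\theta^*$ be $U_\theta$ standardized. Call a cell *balanced* if $1\le a_j\le b_j\le4a_j$, and *unbalanced* otherwise. Take variables $V_j$, independent of each other, of $Z$ and of the sample, distributed as $U^*_{\theta_j}$ for balanced cells and as $Z$ for unbalanced ones. Define
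$$G=\gamma Z+\sum_j\sqrt{v_j}\,V_j .$$

**Theorem 2** *For every $n$, every distribution and every partition with $W>0$,*
$$\rho\big(n(\hat L_n-C_n),\,G\big)\le C/\sqrt W. \tag{4}$$
*Moreover,*
$$n|\mathbf E\hat L_n-C_n|\le C,\qquad |n\,\mathrm{sd}(\hat L_n)-\sigma|\le C,\qquad \sigma^2\asymp W. \tag{5}$$
*If $W\ge1$, every continuous law is at distance at least $c/\sqrt W$ from that of $n(\hat L_n-C_n)$.*

For a fixed distribution, the usual consistency conditions of the rule lead to a simple criterion.

**Theorem 3** *Fix a distribution with $L^*>0$. Suppose that, for every ball $B$,*
$$\sup_{j:\,A_{nj}\cap B\ne\emptyset}\mathrm{diam}(A_{nj})\to0 \tag{6}$$
*and*
$$|\{j:A_{nj}\cap B\neq\emptyset\}|/n\to0. \tag{7}$$
*Then $\Delta_n\to0$ if and only if $\sqrt n|\tau(A_n(x))|\to\infty$ for every atom $x$ of $\mu$. Writing $\theta_n(x)=\theta_j$ for $x\in A_{nj}$, we have*
$$n\mathrm{Var}(\hat L_n)=L^*(1-L^*)-\frac14\int_{\{D=0\}}\big(1-\mathrm{Var}\,U_{\theta_n(x)}\big)\,\mu(dx)+o(1). \tag{8}$$
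*If in addition $\mathbf P\{D(X)=0\}=0$, then*
$$\sqrt n(\hat L_n-C_n)\big/\sqrt{L^*(1-L^*)}\xrightarrow{\mathcal D}N(0,1). \tag{9}$$

**Corollary 1** *Fix a distribution with $L^*>0$ such that $X$ has a square integrable density. For cubic partitions with side $h_n\to0$, we have $\Delta_n\to0$ if and only if $n^2h_n^d\to\infty$.*

For comparison, Györfi and Horváth require $nh_n^{2d}\to\infty$.

**Remark 1.** The variance in (9) differs from the value $L^*/2$ of Györfi and Horváth, which is incorrect. Let $X$ be uniform on $[0,1)$, let $Y$ be independent of $X$ with mean $1/4$, and use intervals of length $1/\lceil n^{1/3}\rceil$. With probability tending to one every cell votes $0$, and then $n\hat L_n=\sum_iY_i$. The limiting variance is therefore $3/16$, not $1/8$. The quantity $\rho_0^2-\gamma_0$ in their Proposition 1 should be $\rho_0^2-\gamma_0^2$.

**Remark 2.** If $|\tau(A_{nj})|\ge\eta\mu(A_{nj})$ for all $j$, then $\theta_j^2\ge\eta^2\lambda_j$ and $\Lambda\le1/(\eta\sqrt W)$. For example, take $k\le n$ equiprobable cells and $Y$ independent of $X$ with fixed mean $p\in(0,1)$. Then $\Delta_n$ has exact order $n^{-1/2}$ if $p\ne1/2$, and $k^{-1/2}$ if $p=1/2$.

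**Remark 3.** Since $n(R_n^*-C_n)=\sum_j\mathbf E(\xi_j-\zeta_j)^+$, one may replace $C_n$ by $R_n^*$ in (9) exactly when this sum is $o(\sqrt n)$.

## 3. Proofs of the theorems

We replace each $M_j$ by a linear function of $N_j$ plus an independent variable. A bounded number of heavy cells are treated by coupling. For the others we use Poissonization, as Györfi and Horváth do, and return to a fixed sample size by the formula of Bartlett (1938). The estimates for a single cell are Lemmas 1–4, which are stated and proved at the end.

Let $\rho_2(T,T')$ be the minimum of $\|T-T'\|_2$ over all couplings. We need the following special cases of the Berry–Esseen inequality and of Rio's bound on $\rho_2$ by the square root of the fourth Lyapunov ratio.

**Proposition 1** *(Petrov (1975), Ch. V; Rio (2009)) Let $T$ be a finite sum of i.i.d. variables with values in $[0,1]$, and let $T'$ be normal with the same mean and variance. Then $\rho(T,T')\le C/\mathrm{sd}(T)$ and $\rho_2(T,T')\le C$.*

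Three standard facts will also be used. If $V$ is independent of $T$ and $T'$ and has a density bounded by $K$, then
$$\rho(T+V,T'+V)\le K\rho_2(T,T'). \tag{10}$$
If $T'$ has a density bounded by $K$, Esseen's inequality (Petrov (1975), Ch. V) gives, for $0<R\le\infty$,
$$\rho(T,T')\le C\int_0^R|\mathbf Ee^{itT}-\mathbf Ee^{itT'}|\frac{dt}t+\frac{CK}R. \tag{11}$$
Finally, concavity of $\log(1+x)$ shows that
$$\prod_k(1+x_k)\ge(1+x/r)^r\qquad\text{if }0\le x_k\le x/r\text{ and }\sum_kx_k\ge x. \tag{12}$$

**Proof of Theorem 2.** Write $S=n\hat L_n$. We begin with the last assertion. Deleting one observation lowers $S$ by $0$ or $1$, and by $1$ for at most $2S$ observations. The Efron–Stein inequality (Boucheron, Lugosi and Massart (2013), Ch. 3) therefore gives $\mathrm{Var}\,S\le2\mathbf ES$. As $M_j$ is bounded by each label count and by their product, $\mathbf ES\le W$. Since $S$ is integer valued, Chebyshev's inequality yields
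$$\max_k\mathbf P\{S=k\}\ge c\min(1,W^{-1/2}). \tag{13}$$
The distance to any continuous law is at least half of the left side.

For (4) and (5) we may assume that the partition is finite. Indeed, merge the cells with index above $k$ and reset their labels to $0$. As $k\to\infty$, the resulting $W,C_n,\sigma$ converge to the original ones, and $S,G$ converge in $L_2$.

By Lemma 2,
$$cW\le\sum_jv_j\le\sigma^2\le\sum_j\mathrm{Var}\,\tilde M_j\le2W.$$
Furthermore,
$$\sum_j\sqrt{v_j}V_j\ \text{ has a density bounded by }C/\sqrt W. \tag{14}$$
If one $v_j$ exceeds a quarter of $\sum_kv_k$, this follows from the density bound in Lemma 1(a). Otherwise Lemma 1(a) and (12) bound the characteristic function by $(1+cWt^2)^{-2}$, and Fourier inversion applies.

Put
$$M_j^\circ=m_j+\beta_j(N_j-\lambda_j)+\sqrt{v_j}V_j,\qquad S^\circ=\sum_jM_j^\circ .$$
Then $S^\circ$ has mean $nC_n$ and variance $\sigma^2$. The variable $\sum_j\beta_jN_j$ is a sum of $n$ i.i.d. terms in $[0,1]$ and has variance $\gamma^2$. Hence Proposition 1, (10) and (14) give
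$$\rho(S^\circ-nC_n,G)\le C/\sqrt W. \tag{15}$$
It remains to compare $S$ with $S^\circ$.

*Step 1: heavy cells.* List the balanced cells first, in decreasing order of $w_j$. They satisfy $w_j\le\lambda_j\le5w_j$. If none has $w_j>W/120$, let $H=\emptyset$. Otherwise let $H$ consist of the first $120$ balanced cells, or of all of them if there are fewer. In either case,
$$w_k\le W/120,\quad\lambda_k\le n/48\qquad\text{for balanced }k\notin H. \tag{16}$$
Let $S_H=\sum_{j\in H}M_j^\circ+\sum_{j\notin H}M_j$.

Suppose $H\ne\emptyset$ and condition on all the counts $N_j$, which makes the summands independent. We apply Lemma 3 and then average, using $\mathbf E(N_j-\lambda_j)^2\le\lambda_j$. Replacing $M_1$ by $M_1^\circ$ costs at most $C/\sqrt{\lambda_1}\le C/\sqrt W$ in $\rho$. The sum now contains the independent term $\sqrt{v_1}V_1$, whose density is at most $C/\sqrt W$. By (10), each further replacement also costs at most $C/\sqrt W$. In $\rho_2$, each replacement costs at most $C$. Thus
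$$\rho(S,S_H)\le C/\sqrt W,\qquad\rho_2(S,S_H)\le C. \tag{17}$$

*Step 2: the other cells.* For $|t|\le1$ and $|u|\le\pi$, define $Q_j=w_jt^2+\lambda_ju^2$,
$$\psi_j(t,u)=\mathbf E\exp\big(it(\tilde M_j-m_j)+iu(\tilde N_j-\lambda_j)\big),$$
and
$$\psi_j^\circ(t,u)=\exp\big(\lambda_j(e^{ix}-1-ix)\big)\,\mathbf Ee^{it\sqrt{v_j}V_j},\qquad x=u+\beta_jt. \tag{18}$$
Let $\delta_j=\psi_j-\psi_j^\circ$. Put $e_j=1$ for balanced cells and $e_j=e^{-cQ_j}$ for unbalanced ones, with $c$ as in Lemma 4.

The Poisson model conditioned on $\sum_j\tilde N_j=n$ is the original model. Fourier inversion in this total (Bartlett's formula) and telescoping give
$$\mathbf Ee^{it(S_H-nC_n)}-\mathbf Ee^{it(S^\circ-nC_n)}=\frac{n!\,e^n}{2\pi n^n}\int_{-\pi}^\pi\sum_{j\notin H}\delta_j\Pi_j\,du. \tag{19}$$
Here $\Pi_j$ is a product over $k\ne j$ of factors $\psi_k$ or $\psi_k^\circ$, and the factor is $\psi_k^\circ$ whenever $k\in H$. The coefficient of the integral is at most $C\sqrt n$.

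Let $W'=\sum_{k\notin H}w_k$, $n'=\sum_{k\notin H}\lambda_k$ and $Q'=W't^2+n'u^2$. Let $\Pi_j'$ be $\Pi_j$ without the factor $\psi_1^\circ$ if $H\neq\emptyset$, and let $\Pi_j'=\Pi_j$ otherwise. We claim that
$$e_j|\Pi_j'|\le C(1+Q')^{-5}. \tag{20}$$
We use Lemma 2 in three cases.

- If the unbalanced cells contribute at least half of $Q'=\sum_{k\notin H}Q_k$, the left side is at most $e^{-cQ'}$.
- Suppose they do not, and every balanced $k\notin H$ has $Q_k\le Q'/40$. These cells, with $j$ omitted, contribute at least $Q'/4$. Now (12) with $r=10$ gives (20).
- In the remaining case some balanced $k\notin H$ has $Q_k>Q'/40$. By (16), $H$ is not empty, so it has $120$ elements. The cells $l=2,\dots,11$ satisfy $Q_l\ge Q_k/5\ge Q'/200$, and their ten factors give (20).

Next we show that, for some $\beta\in[0,1]$ not depending on $j,t,u$,
$$e_j|\Pi_j|\le C(1+Wt^2)^{-1/2}(1+W't^2)^{-2}\big(1+n(u+\beta t)^2\big)^{-2}. \tag{21}$$
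If $H=\emptyset$, this follows from (20) with $\beta=0$. Otherwise Lemma 2 gives
$$|\psi_1^\circ|\le C(1+Wt^2)^{-1/2}e^{-c\lambda_1(u+\beta_1t)^2},$$
which we multiply by (20). If $n'\ge n/2$, take $\beta=0$. If $n'<n/2$, then $\lambda_1\ge n/1200$, and we take $\beta=\beta_1$.

By Lemma 4, $|\delta_j|\le Cw_j|t|(t^2+u^2)e_j$. After integrating in $u$, we find that (19) has modulus at most
$$CW'|t|\,(t^2+1/n)\,(1+Wt^2)^{-1/2}(1+W't^2)^{-2}. \tag{22}$$
Thus (11) with $R=1$, together with (14), yields
$$\rho(S_H,S^\circ)\le\frac C{\sqrt W}\int_0^\infty\frac{W't\,dt}{(1+W't^2)^2}+\frac Cn\int_0^\infty\frac{W'\,dt}{(1+W't^2)^2}+\frac C{\sqrt W}\le\frac C{\sqrt W}.$$
With (15) and (17), this proves (4).

*Step 3: moments.* Dividing (22) by $|t|$ and letting $t\to0$ gives $|\mathbf ES_H-nC_n|\le C$.

For the second moment, differentiate (19) twice at $t=0$. At this point $\delta_k=0$ and $|\psi_k|=|\psi_k^\circ|\le e^{-c\lambda_ku^2}$. By Lemma 4, (18) and $\lambda_k\beta_k\le2w_k$, we also have there
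$$|\partial_t\delta_k|\le Cw_ku^2e_k,\qquad|\partial_t^2\delta_k|\le Cw_k|u|e_k,\qquad|\partial_t\psi_k^\circ|\le Cw_k|u|e^{-c\lambda_ku^2}.$$
In particular $|\partial_t\psi_k|\le Cw_k|u|e_k$. So the bound for each term of $\partial_t^2(\delta_j\Pi_j)$ contains all the factors $e^{-c\lambda_ku^2}$, except for at most two which belong to balanced cells outside $H$. By (16),
$$|\partial_t^2(\delta_j\Pi_j)(0,u)|\le Cw_j(|u|+W|u|^3)e^{-cnu^2}.$$
Consequently
$$|\mathbf E(S_H-nC_n)^2-\sigma^2|\le C(Wn^{-1/2}+W^2n^{-3/2})\le C\sigma,$$
and so $|\,\|S_H-nC_n\|_2-\sigma|\le C$. The bound on the mean and (17) now give (5). □

**Proof of Theorem 1.** Let $q(r,\theta)=r^3e^{-\theta^2/2}/(1+r\theta)$. For $t>0$,
$$\min(t^2,t^3)\,q(r,\theta)\le q(rt,\theta)\le\max(t^2,t^3)\,q(r,\theta). \tag{23}$$
Let $\sum'$ denote summation over the finitely many balanced cells, and put $\Lambda'=\sum'q(s_j,\theta_j)$.

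An unbalanced cell has $\lambda_j\le5$ or $b_j>4a_j$, and in the latter case $\theta_j^2\ge9\lambda_j/16$. In both cases $\sqrt{w_j}e^{-\theta_j^2/2}\le C$. Since $\sum_js_j^2=1$, it follows that $0\le\Lambda-\Lambda'\le C/\sqrt W$. We now prove
$$\rho(G/\sigma,Z)\asymp\Lambda'. \tag{24}$$
Put $r_j=\sqrt{v_j}/\sigma$. Then $r_j\asymp s_j$ and $\sum_jr_j^2\le1$.

For the upper bound, replace $V_j$ by a standard normal variable in each balanced cell with $r_j^2>1/5$. By Lemma 1(b) and (23), this costs at most $C\Lambda'$. Merge all normal terms and split their sum into five i.i.d. parts. Every summand now has variance at most $1/5$. By Lemma 1(a) and (12), the product of all but one of their characteristic functions is at most $(1+ct^2)^{-2}$ in modulus. This stays true when further summands are made normal. Telescoping, Lemma 1(b) and (23) show that the characteristic function of the sum differs from $e^{-t^2/2}$ by at most
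$$C\Lambda'(t^2+t^3)(1+ct^2)^{-2},\qquad t>0.$$
Now apply (11) with $R=\infty$.

For the lower bound we show that the contributions of different cells cannot cancel, in the spirit of the reverse inequalities of Hall and Barbour (1984). Let $0<t\le r_0$, with $r_0\le1$ from Lemma 1(c), and put $\Gamma(t)=\sum'q(r_jt,\theta_j)$. Then $ct^3\Lambda'\le\Gamma(t)\le t^3$. By Lemma 1(c),
$$\mathbf Ee^{itG/\sigma}=e^{-t^2/2+z},\qquad |z|\le C\Gamma(t),\qquad \mathrm{Im}\,z-\mathrm{Re}\,z\ge c\Gamma(t).$$
Since $e^z-1=z+O(\Gamma(t)^2)$, there is an absolute $t_0>0$ such that
$$(\mathrm{Im}-\mathrm{Re})\big(\mathbf Ee^{itG/\sigma}-e^{-t^2/2}\big)\ge c\Lambda'\qquad(t_0/2\le t\le t_0).$$
Fix a smooth probability density $\omega$ supported in this interval, and let $F(x)=\int(\sin tx-\cos tx)\,\omega(t)\,dt$. This is a Schwartz function, and integration by parts gives
$$c\Lambda'\le\mathbf EF(G/\sigma)-\mathbf EF(Z)\le\rho(G/\sigma,Z)\int|F'|.$$
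This proves (24).

By (13), $\Delta_n\ge c\min(1,W^{-1/2})$. This settles (2) when $W$ is below any fixed absolute constant. For larger $W$, (4) and (5) give $|\Delta_n-\rho(G/\sigma,Z)|\le C/\sqrt W$, and therefore
$$c\Lambda-CW^{-1/2}\le\Delta_n\le C(\Lambda+W^{-1/2}).$$
Since $W^{-1/2}\le C\Delta_n$, (2) follows.

Next, $\Lambda\le C\sup_js_j/(1+\theta_j)$. Conversely, a cell with $s_j/(1+\theta_j)\ge\eta$ has $s_j\ge\eta$ and $\theta_j\le1/\eta$, so it keeps $\Lambda$ away from zero. This proves the criterion (3).

Finally, suppose that some affine normalization of $S$ tends to $N(0,1)$. Then $W\to\infty$ by (13), so by (4) an affine normalization of $G$ has the same limit. The variables $G/\sigma$ have bounded fourth moments, so their subsequential limits have mean $0$ and variance $1$. By convergence of types these limits are normal. Hence $\rho(G/\sigma,Z)\to0$, so $\Delta_n\to0$ and (3) holds. □

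**Proof of Theorem 3.** Let $\lambda_n(x),p_n(x),b_n(x),\beta_n(x),v_n(x)$ be the parameters of the cell $A_n(x)$, and let $D_n(x)=\tau(A_n(x))/\mu(A_n(x))$.

Averaging over cells is a contraction of $L_1(\mu)$. By (6), it converges to the identity on continuous functions of compact support. Therefore $D_n\to D$ and $p_n\to p^*=(1-|D|)/2$ in $L_1(\mu)$. For any ball $B$ and any $K$,
$$\mu\{x\in B:\lambda_n(x)\le K\}\le K|\{j:A_{nj}\cap B\ne\emptyset\}|/n\to0.$$
Thus $\lambda_n\to\infty$ in $\mu$-measure, and $W/n=\int p_n\min(1,b_n)\,d\mu\to L^*$.

Apply (28) in balanced cells and (30) in unbalanced cells with $\lambda_n>5$, recalling that $\theta_n^2\ge9\lambda_n/16$ in the latter. We obtain, boundedly and in measure,
$$\beta_n-p_n\to0,\qquad v_n/\lambda_n-p_n(1-p_n)\mathrm{Var}\,U_{\theta_n}\to0.$$
Hence
$$\begin{aligned}\frac{\sigma^2}n&=\int\Big(\frac{v_n}{\lambda_n}+\beta_n^2\Big)d\mu-\Big(\int\beta_n\,d\mu\Big)^2\\&=L^*(1-L^*)-\int p^*(1-p^*)(1-\mathrm{Var}\,U_{\theta_n})\,d\mu+o(1).\end{aligned}$$
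On $\{D\ne0\}$ we have $\theta_n\ge\sqrt{\lambda_n}|D_n|\to\infty$ in measure. Together with (5), this gives (8).

Since $W\sim nL^*$, condition (3) fails exactly when, along a subsequence, there are cells $E_n$ with $\mu(E_n)$ bounded away from zero and $\sqrt n\,\tau(E_n)$ bounded. This follows from the identities
$$\theta^2=\frac{n\mu(A)\tau(A)^2}{\mu(A)^2-\tau(A)^2},\qquad a=\frac n2\big(\mu(A)-|\tau(A)|\big)$$
for a cell $A$. An atom $x$ violating the stated condition provides such cells, namely $E_n=A_n(x)$. Conversely, such cells all meet a fixed ball, so by (6) they shrink to a point $x$ along a further subsequence. Then $\mu(E_n\setminus\{x\})\to0$. Hence $x$ is an atom and eventually $E_n=A_n(x)$. This proves the criterion.

If $\mathbf P\{D(X)=0\}=0$, then $\tau(A_n(x))\to D(x)\mu\{x\}\ne0$ at every atom. So $\Delta_n\to0$, and (5) and (8) give (9). □

**Proof of Corollary 1.** Let $f$ be the density and $f_n$ its average over the cells. By the Cauchy–Schwarz inequality, $W\le\sum_j\lambda_j^2\le n^2h_n^d\int f^2$. This proves necessity.

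Since $b_n\ge nh_n^df_n/2$,
$$W\ge\tfrac12\min(n,n^2h_n^d)\int p_n\min(1,f_n)\,d\mu .$$
The integral tends to $\int p^*\min(1,f)\,d\mu>0$, because $p_n\to p^*$ and $f_n\to f$ in $\mu$-measure. Also $w_j\le\lambda_j\le nh_n^{d/2}\|f\|_2$. Thus $\sup_js_j^2=O(h_n^{d/2}+(n^2h_n^d)^{-1/2})$, and $n^2h_n^d\to\infty$ implies (3). □

It remains to prove the lemmas. Let $\phi,\Phi$ be the standard normal density and distribution function, and let $\chi_\theta$ be the characteristic function of $U_\theta^*$.

**Lemma 1** *The following hold uniformly in $0\le\theta<\infty$, and (a) also holds for $\theta=\infty$.*

*(a) We have $c\le\mathrm{Var}\,U_\theta\le1$, and the variance tends to $1$ as $\theta\to\infty$. The density of $U_\theta^*$ is at most $Ce^{-cx^2}$, and $|\chi_\theta(r)|\le(1+cr^2)^{-1/2}$. For $y_1,y_2>0$,*
$$\rho(x_1+y_1U_\theta^*,\,x_2+y_2U_\theta^*)\le C\,\frac{|x_1-x_2|+|y_1-y_2|}{\min(y_1,y_2)} .$$

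*(b) We have $\rho(U_\theta^*,Z)\le Cq(1,\theta)$, and $|\chi_\theta(r)-e^{-r^2/2}|\le Cq(r,\theta)$ for $r>0$.*

*(c) There is an absolute $r_0\in(0,1]$ such that, for $0<r\le r_0$, the number $z=\log\chi_\theta(r)+r^2/2$ satisfies $|z|\le Cq(r,\theta)$ and $\mathrm{Im}\,z-\mathrm{Re}\,z\ge cq(r,\theta)$.*

**Proof.** Put $\epsilon=\mathbf E(Z-\theta)^+$. Direct calculation gives $\mathbf EU_\theta=-2\epsilon$ and $\mathrm{Var}\,U_\theta=1-4\epsilon(\theta+\epsilon)$. For $k=0,1,3$,
$$\int_0^\infty x^k\phi(\theta+x)\,dx\asymp\phi(\theta)(1+\theta)^{-k-1}. \tag{25}$$

(a) The variance is positive and continuous in $\theta$, and it tends to $1$. The density of $U_\theta$ is $(\phi(x)+\phi(2\theta-x))I_{\{x<\theta\}}\le2\phi(x)$. This gives the density bound. The last assertion follows by differentiating the distribution function in location and scale.

The density also has uniformly bounded variation, so $|\chi_\theta(r)|\le C/|r|$. We conclude by the following classical argument, valid for any characteristic function $\chi$:
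$$\begin{gathered}\text{if }|\chi(r)|\le K/|r|\text{ for }0<|r|\le R,\text{ where }R\ge4K,\\ \text{then }|\chi(r)|^{-2}\ge1+cr^2/K^2\text{ for }|r|\le R.\end{gathered} \tag{26}$$
For $|r|\ge2K$ this is immediate. Otherwise choose an integer $k$ with $2K\le k|r|\le4K$, and use $3/4\le1-|\chi(kr)|^2\le k^2(1-|\chi(r)|^2)$.

(c) By (23) and (a), we may work with
$$z=\log\mathbf Ee^{ir(U_\theta-\mathbf EU_\theta)}+\tfrac12r^2\mathrm{Var}\,U_\theta .$$
For small $r$, (25) gives, uniformly in $\theta$,
$$e^{r^2/2}\mathbf Ee^{irU_\theta}=1-2ie^{ir\theta+r^2/2}\int_0^\infty\sin(rx)\phi(\theta+x)\,dx=1-2i\epsilon re^{ir\theta}+O(\epsilon r^3).$$
Since $\epsilon\theta\le C$, the logarithm of this is $-2i\epsilon re^{ir\theta}+2\epsilon^2r^2+O(\epsilon r^3)$. With $y=r\theta$ we get
$$z=2\epsilon r\,[\sin y-y+i(1-\cos y)]+O(\epsilon r^3).$$
Both the modulus of the bracket and its imaginary part minus its real part are $\asymp y^2/(1+y)$. By (25),
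$$\frac{\epsilon ry^2}{1+y}\asymp\frac{\theta^2}{(1+\theta)^2}\,q(r,\theta),\qquad \epsilon r^3\le\frac{Cq(r,\theta)}{1+\theta}.$$
This proves the upper bound for all $\theta$, and the lower bound for $\theta$ above an absolute constant $\theta_0$.

For $\theta\le\theta_0$, Taylor's formula gives $z=i\kappa_3r^3/6+O(r^4)$, where $\kappa_3$ is the third central moment of $|Z-\theta|$. By continuity it suffices to show that $\kappa_3>0$. The variable $|Z-\theta|$ has mean $\alpha=\theta+2\epsilon>\theta$ and density $g(x)=(\phi(x-\theta)+\phi(x+\theta))I_{\{x>0\}}$. Hence $J(x)=g(\alpha+x)-g(\alpha-x)$ is negative on $(0,\alpha)$ and positive on $(\alpha,\infty)$. As $\int_0^\infty xJ(x)\,dx=0$,
$$\kappa_3=\int_0^\infty x(x^2-\alpha^2)J(x)\,dx>0.$$

(b) By (25), each of $\mathbf P\{U_\theta\ne Z\}$, $|\mathbf EU_\theta|$ and $1-\mathrm{Var}\,U_\theta$ is at most $Cq(1,\theta)$. This gives the first claim. It also gives $|\chi_\theta(r)-e^{-r^2/2}|\le C(1+r)q(1,\theta)$, which suffices for $r\ge r_0$ by (23). For $r<r_0$ use (c). □

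The remaining lemmas concern one Poissonized cell, so we drop the index $j$ and the tildes. A bar denotes centering, and $|t|\le1$, $|u|\le\pi$. If $a=0$, then $M=0$ and the assertions are immediate, so we assume $a>0$.

Recall that an unbalanced cell with $\lambda>5$ has $b>4a$, and then $w=a$. For such a cell, Chernoff's bound and the Poisson characteristic function give
$$\mathbf P\{\xi\ge\zeta\}\le e^{-(\sqrt b-\sqrt a)^2}\le e^{-\lambda/5},\qquad|\psi_0|\le e^{-c(a(t+u)^2+bu^2)}\le e^{-cQ}, \tag{27}$$
where $\psi_0=\mathbf Ee^{it\bar\xi+iu\bar N}$. In every cell $Q\le11\lambda$.

**Lemma 2** *We have $m\le w$, $0\le\beta\le1$ and $cw\le v\le\mathrm{Var}\,M\le\lambda\beta\le2w$. Moreover,*
$$|\psi|,|\psi^\circ|\le(1+cQ)^{-1/2},\qquad|\psi^\circ|\le(1+cwt^2)^{-1/2}e^{-c\lambda(u+\beta t)^2}.$$
*In an unbalanced cell, $|\psi|,|\psi^\circ|\le e^{-cQ}$.*

**Proof.** Since $M\le\min(\xi,\xi\zeta)$, we have $m\le w$. The identity $\mathbf E\xi F(\xi)=a\mathbf EF(\xi+1)$ gives
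$$\lambda\beta=a\mathbf P\{\xi<\zeta\}+b\mathbf P\{\zeta<\xi\}=\mathbf E\big(\xi I_{\{\xi\le\zeta\}}+\zeta I_{\{\zeta\le\xi\}}\big)\le2m.$$
In particular $0\le\beta\le1$. The Poisson Poincaré inequality (Boucheron, Lugosi and Massart (2013), Ch. 3) bounds $\mathrm{Var}\,M$ by the expected squared increments in $\xi$ and $\zeta$, weighted by $a$ and $b$. This bound equals $\lambda\beta$.

To estimate $\psi$ we use a discrete Cramér–Rao argument; see Zhang (2007) for the case of densities. Suppose a map of $(\xi,\zeta)$ increases $T=tM+uN$ by a constant $\alpha$, and the image law has likelihood ratio $\ell$ with respect to the original law. Then
$$(e^{i\alpha}-1)\mathbf Ee^{iT}=\mathbf E(\ell-1)e^{iT}=\mathbf E(\ell-1)(e^{iT}-\mathbf Ee^{iT}).$$
So, for all real $t,u$,
$$|e^{i\alpha}-1||\psi|\le\mathbf E|\ell-1|,\qquad|\psi|^{-2}\ge1+|e^{i\alpha}-1|^2/\mathrm{Var}\,\ell .$$

First add one to both coordinates. Here $\alpha=t+2u$, $\ell=\xi\zeta/(ab)$ and $\mathrm{Var}\,\ell\le3/w$. Thus $|\psi|^{-2}\ge1+w|e^{i(t+2u)}-1|^2/3$.

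Next add one to the larger coordinate, choosing $\zeta$ in a tie. Here $\alpha=u$ and
$$\ell=\frac\zeta bI_{\{\zeta>\xi\}}+\frac\xi aI_{\{\xi>\zeta+1\}},\qquad \mathrm{Var}\,\ell\le\frac1b+2\mathbf P\{\xi\ge\zeta\},$$
where we used $\xi^2\le2\xi(\xi-1)$ for $\xi\ge2$. If the cell is unbalanced, or $\lambda$ is below a fixed absolute constant, then $\mathrm{Var}\,\ell\le C/\lambda$, and so $|\psi|^{-2}\ge1+c\lambda u^2$. In a balanced cell,
$$\mathbf E|\ell-1|\le a^{-1/2}+b^{-1/2}+\mathbf P\{\xi-\zeta\in\{0,1\}\}\le C/\sqrt\lambda .$$
For large $\lambda$ and $u\neq0$, apply (26) to $r\mapsto\psi(rt/u,r)$ with $R=\pi$. This again gives $|\psi|^{-2}\ge1+c\lambda u^2$.

Since $|t|\le C(|e^{i(t+2u)}-1|+|u|)$ and $w\le\lambda$, the two estimates combine to give $|\psi|^{-2}\ge1+cQ$. Expanding at the origin, we obtain
$$vt^2+\lambda(u+\beta t)^2=\mathrm{Var}(tM+uN)\ge cQ,$$
and in particular $v\ge cw$. All bounds for $\psi^\circ$ now follow from (18), Lemma 1(a) and $|u+\beta t|\le\pi+1$.

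Finally, for bounded $Q$ the estimate for $\psi$ already implies $|\psi|\le e^{-cQ}$. In an unbalanced cell with large $Q$, (27) gives $|\psi|\le|\psi_0|+2\mathbf P\{\xi>\zeta\}\le3e^{-cQ}$. The factor $3$ is absorbed by decreasing $c$. □

**Lemma 3** *In a balanced cell, let $M(k)$ have the law of $M$ given $N=k$. Put $M^\circ(k)=m+\beta(k-\lambda)+\sqrt v\,U_\theta^*$ and $y=1+|k-\lambda|/\sqrt\lambda$. Then*
$$\rho_2(M(k),M^\circ(k))\le Cy,\qquad\rho(M(k),M^\circ(k))\le Cy/\sqrt\lambda .$$
*Also, with $\kappa=\sqrt{p(1-p)}$,*
$$\sqrt\lambda\,|\beta-p|+\big|\sqrt v-\kappa\sqrt\lambda\,\mathrm{sd}(U_\theta)\big|\le C. \tag{28}$$

**Proof.** We first prove the two distance bounds with $kp+\kappa\sqrt\lambda U_\theta$ in place of $M^\circ(k)$. We have $M(k)=\min(B_k,k-B_k)$, where $B_k$ is binomial $(k,p)$ and $1/5\le p\le1/2$.

If $|k-\lambda|>\lambda/2$, the bound for $\rho$ is trivial. The bound for $\rho_2$ then follows from $\|M(k)-kp\|_2\le\sqrt k$ and $\sqrt k+\sqrt\lambda\le Cy$.

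Otherwise replace $B_k$ by $kp+\kappa\sqrt kZ$. The map $x\mapsto\min(x,k-x)$ is 1-Lipschitz and its upper level sets are intervals. By Proposition 1, the replacement costs at most $C$ in $\rho_2$ and $C/\sqrt\lambda$ in $\rho$. It produces $kp+\kappa\sqrt kU_{\theta'}$, where $\theta'=\theta\sqrt{k/\lambda}\ge\theta/2$ and $|\theta'-\theta|\le\theta y/\sqrt\lambda$. From the definition of $U_\theta$ and from $\mathbf P\{U_\theta>x\}=(\Phi(2\theta-x)-\Phi(x))^+$,
$$\|U_{\theta'}-U_\theta\|_2\le2|\theta'-\theta|\,\Phi(-\theta/2)^{1/2},\qquad\rho(U_{\theta'},U_\theta)\le2|\theta'-\theta|\,\phi(\theta/2).$$
Both are at most $Cy/\sqrt\lambda$. Since $|\sqrt k-\sqrt\lambda|\le y$, Lemma 1(a) lets us replace $\sqrt k$ by $\sqrt\lambda$ within the claimed errors.

Now mix these couplings over $k=N$. We get $M=pN+\kappa\sqrt\lambda U_\theta+R$, with $U_\theta$ independent of $N$ and $\|R\|_2\le C$. The three terms of
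$$R=\big(m-p\lambda-\kappa\sqrt\lambda\,\mathbf EU_\theta\big)+(\beta-p)\bar N+\big(\bar M-\beta\bar N-\kappa\sqrt\lambda\,\bar U_\theta\big)$$
are orthogonal, so each has norm at most $C$. This proves (28).

It also shows that $M^\circ(k)$ and $kp+\kappa\sqrt\lambda U_\theta$, as affine functions of $U_\theta^*$, have intercepts within $Cy$ and slopes within $C$ of each other. Both slopes are $\asymp\sqrt\lambda$, so Lemma 1(a) completes the proof. □

**Lemma 4** *In every cell, $\delta=\psi-\psi^\circ$ satisfies*
$$|\delta(t,u)|\le Cw|t|(t^2+u^2),\qquad|\partial_t^2\delta(0,u)|\le Cw|u|. \tag{29}$$
*In an unbalanced cell the right sides may be multiplied by $e^{-cQ}$ and $e^{-c\lambda u^2}$, respectively. In an unbalanced cell with $\lambda>5$,*
$$|\beta-p|+|v-\lambda p(1-p)|\le Cae^{-c\lambda}. \tag{30}$$

**Proof.** Let $M^\circ=m+\beta\bar N+\sqrt vV$, with $V$ independent of $N$. The vector $(\bar M^\circ,\bar N)$ has characteristic function $\psi^\circ$ and the same covariance matrix as $(\bar M,\bar N)$.

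*Balanced cells.* By Lemma 3 we can couple so that $\|M-M^\circ\|_2\le C$, with the same $N$. The $L_4$ norms of $\bar M,\bar M^\circ,\bar N$ are at most $C\sqrt\lambda$; for $\bar M$ use $|M-a|\le|\bar\xi|+|\bar\zeta|$. The function $e^{ix}-1-ix+x^2/2$ has derivative of modulus at most $x^2/2$. Since the first two moments agree, the Cauchy–Schwarz inequality gives $|\delta|\le C|t|\lambda(t^2+u^2)$. By Hölder's inequality,
$$|\partial_t^2\delta(0,u)|=\big|\mathbf E(\bar M^2-(\bar M^\circ)^2)(e^{iu\bar N}-1)\big|\le C\lambda|u|.$$
As $\lambda\le5w$, (29) follows.

For the other cells we use a consequence of Taylor's formula. Suppose that $F(0,u)=0$ for all $u$, that all derivatives of $F$ of order at most two vanish at the origin, and that the second derivatives of $\partial_tF$ are bounded by $K$. Then
$$|F(t,u)|\le K|t|(t^2+u^2),\qquad|\partial_t^2F(0,u)|\le K|u|. \tag{31}$$

*Cells with $\lambda\le5$.* Since $M\le\xi\zeta$, the second derivatives of $\partial_t\psi$ are bounded by $C\mathbf E(M+m)(1+N)^2\le Cab\le Cw$. Those of
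$$\partial_t\psi^\circ=\big(i\lambda\beta(e^{i(u+\beta t)}-1)-vt\big)\psi^\circ$$
are bounded by $Cw$, by Lemma 2. Apply (31) to $\delta$, and note that $Q$ is bounded.

*Unbalanced cells with $\lambda>5$.* Put $R=\xi-M$, so that $0\le R\le\xi I_{\{\xi>\zeta\}}$. By (27) and the Cauchy–Schwarz inequality,
$$\mathbf ER(\lambda+N)^3\le a\,\mathbf EI_{\{\xi\ge\zeta\}}(\lambda+N+1)^3\le Cae^{-c\lambda}.$$
Moreover $|\bar M-\bar\xi|\le R+\mathbf ER$, and $|\bar M|,|\bar\xi|,|\bar N|\le\lambda+N$. So the covariances of $(M,N)$ and $(\xi,N)$ differ by at most $Cae^{-c\lambda}$, which proves (30). The third derivatives of $\psi-\psi_0$ obey the same bound.

Let $\psi_0^\circ$ be (18) with $(\beta,v)$ replaced by $(p,\lambda p(1-p))$. Here $V$ is normal. As a function of $(t,u,\beta,v)$ with $0\le\beta\le1$ and $0\le v\le\lambda$, the expression (18) has fourth derivatives bounded by a polynomial in $\lambda$. By (30), the third derivatives of $\psi^\circ-\psi_0^\circ$ are therefore at most $Cae^{-c\lambda}$. Hence (31) applies to $F=\delta-(\psi_0-\psi_0^\circ)$ with $K=Cae^{-c\lambda}$. Since $Q\le11\lambda$ and $a=w$, this $F$ satisfies the required bounds.

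It remains to treat $\psi_0-\psi_0^\circ$. Both terms are exponentials whose exponents have real part at most $-cQ$. The difference of the exponents is
$$\lambda e^{i(u+pt)}\big(pe^{i(1-p)t}+(1-p)e^{-ipt}-1\big)+\tfrac12\lambda p(1-p)t^2=O\big(at^2(|t|+|u|)\big).$$
Thus $|\psi_0-\psi_0^\circ|\le Cwt^2(|t|+|u|)e^{-cQ}$, which gives both required bounds for this term. □
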